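# Bounded Marginalization in Arbitrarily Long Supply Chain Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the supply chain model of Jiang, Lin and Nguyen, firms make price and quantity offers in sequence, and one market has affine demand. On series parallel networks with a bounded number of firms per tier, trade decays exponentially with length. We show that on general networks, length alone forces no loss. We use the price-function form of the model, in which a buyer pays all its sellers one clearing price. A network with $c$ cut vertices trades at most $2^{-c}$ times the vertically integrated quantity. This bound is approached by two paths of any length placed above a gadget whose size does not depend on that length. We also solve a simple family exactly. One retailer shared by 53 parallel chains keeps trade above 77% of the integrated quantity however long the chains are, and one additional arc makes trade vanish as they grow. A version with twelve identical markets needs no convention about shared buyers.

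## 1 Introduction

Each firm in a chain of monopolists adds a margin. With affine demand, each one halves the quantity that reaches consumers. The usual remedy is competition, and longer chains need more of it.

Jiang, Lin and Nguyen (2020), henceforth JLN, quantify this trade-off for series parallel graphs (SPGs). Their formulas imply that an SPG with $n$ intermediaries, at least $k$ of them on every route, trades at most $2^{-k^2/n}$ times the integrated quantity. They leave general acyclic networks open, and conjecture that an equilibrium always exists and that its active trades form an SPG. This suggests that the trade-off between length and competition governs every network.

We show that it does not. A fixed arrangement of firms near the market can bound the combined margin of any number of firms upstream. This needs no transport costs, differences between markets or special contracts. The effect comes from the graph alone.

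### 1.1 Our Contribution

Demand is affine and the source has a constant unit cost. Equilibrium is as in Definition 2.1: no firm can buy more than it is offered, and a buyer pays all its sellers one clearing price.

- **The best possible efficiency depends only on cut vertices.** With one market and $c$ cut vertices, trade is at most $2^{-c}$ times the integrated quantity. For every $\varepsilon>0$ and $k$, some network with $2k+c+O_\varepsilon(1)$ firms, and at least $k$ firms on every route, has an equilibrium within a factor $1+\varepsilon$ of this bound (Theorem 4.2).
- **One firm can increase trade exponentially.** We find the unique equilibrium of $m\ge53$ long parallel chains that share one extra retailer. The relative loss of trade is $O(\log m/m)$, uniformly in the length. For $m\le52$, trade tends to zero (Theorem 4.1). For $m\ge53$ the active trades do not form an SPG, so the structural part of the JLN conjecture fails in this form of the model.
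- **New arcs can destroy trade.** Adding a bounded number of arcs can reduce trade exponentially in the length. A single shortcut can reduce it by an unbounded factor (Proposition 4.1).
- **The phenomenon does not need shared buyers.** With twelve identical markets, arbitrarily long networks of bounded width can earn nearly the integrated profit although every intermediary has a single seller (Theorem 5.1).

### 1.2 Proof Techniques

**Prices along a path.** Adding a firm to a path applies an operator to the price function. On an affine function this operator doubles the slope. Now let a distributor have a second outlet that its rivals congest. It opens that outlet only above a threshold quantity, so its price function has a kink. Slightly beyond the kink, a supplier's best deviation is a large cut in quantity. We compute all iterates of the operator at such points and find that the margins are summable.

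**Two paths.** We split each of two long paths into many kinked streams, and let the flow of the other path set their threshold. A firm that wants to sell substantially less must then use fewer and larger streams. Their higher margins outweigh the rise in the market price. Withholding goods no longer raises the firm's average selling price, except at negligible quantities.

### 1.3 Related work

Double marginalization goes back to Spengler (1950). Corbett and Karmarkar (2001) and Bimpikis et al. (2019) study its accumulation over Cournot tiers. Hinnosaar (2019) characterizes it on networks of influence under regularity conditions on demand, and Bizzarri (2026) studies input-output networks with linear schedules. In our networks, affine final demand produces derived demands for which first-order conditions do not determine the margins.

Several ingredients are known. Pooling markets can make marginal revenue non-monotone (Robinson, 1933), and JLN exhibit the resulting discontinuity for two markets with different intercepts. That example is our starting point. It is also familiar that a discontinuity in demand can stop the pass-through of costs, and that pass-through governs margins in vertical chains (Weyl and Fabinger, 2013). What we add is that a single affine market can generate such kinks on all routes at once, together with their exact effect at every length.

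In Blume et al. (2009) and Choi et al. (2017), indispensable traders are the key to intermediation rents because other traders can be undercut. Our mechanism is different. The two paths are both needed, and neither can take over the other's quantity. Proposition 4.1 is an analogue of the paradox of Braess (1968); see Milchtaich (2006) for the role of SPGs and Roughgarden (2006) for its severity in routing.

### 1.4 Organization

Section 2 gives the model. Section 3 computes prices along a path. Section 4 contains the single-market results, and Section 5 treats several markets. Proofs are in the appendix.

## 2 Preliminaries

### 2.1 The Model

A *network* $G$ is a simple directed acyclic graph with a source $s$, a market $t$, and intermediaries. Every vertex lies on an $s$–$t$ path, called a *route*. A *cut vertex* is an intermediary that lies on every route. The source has unit cost $a_s$, and the market price is $a_t-b_tX$ at total quantity $X$, where $a_t>a_s$. Once its sellers have moved, a firm accepts some of their goods and makes price and quantity offers to its buyers.

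We measure quantities in units of $(a_t-a_s)/b_t$, and replace a price $p$ by the *discount* $d=(a_t-p)/(a_t-a_s)$. Prices are not truncated at zero.

A *state* specifies flows $x_{ij}\ge0$ and the discount $d_v$ at which each intermediary buys. We set $d_s=1$ and $d_t=X$. If $X_v$ is the outflow of $v$, its utility is

$$\Pi_v=d_vX_v-L_v,\qquad L_v=\sum_j d_jx_{vj}.$$

We call $L_v$ the *outlay* of $v$. The next definition is recursive in reverse topological order.

**Definition 2.1 (Equilibrium).** A *deviation* of a firm $v$ changes only the flows leaving $v$ or its descendants, and the discounts of its descendants. It may not increase $X_v$ unless $v=s$. It is *credible* if afterwards every descendant intermediary conserves flow and is stable. The firm $v$ is *stable* if $\Pi_v\ge0$ and no credible deviation increases $\Pi_v$.

A *plan* is a state in which all intermediaries conserve flow and are stable. An *equilibrium* is a plan that maximizes $\Pi_s$.

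Thus offers are accepted whenever this is consistent with downstream optimality, and ties favor the seller.

**Remark.** During a deviation, the flows of non-descendants stay fixed, and a buyer pays its current price to all its sellers. JLN derive their formulas through such price functions (their Theorem 3.1 and Appendix A.2), and propose the same method for general networks. Their definition also admits a reading in which a rival's quoted price stays frozen, so that a deviator can undercut it at a shared buyer. Their last example argues in that way. We do not claim the results of Section 4 for that reading. The distinction does not arise in Section 5.

### 2.2 The Component Factor

Multiplying all flows and intermediary discounts by a positive constant maps plans to plans. Define

$$\lambda(G)=2\inf\{L_s/X^2:\text{ plans with }X>0\}.$$

Optimizing the scale shows that every equilibrium has $X=1/\lambda(G)$, and that an equilibrium exists if the infimum is attained. Social welfare is $X-X^2/2$. A single arc, which represents vertical integration, has $\lambda=2$.

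This extends the component factor of JLN. They show that for shortcut-free SPGs, $\lambda$ is multiplicative in series and $1/(\lambda-2)$ is additive in parallel. These rules give our benchmark.

**Proposition 2.1.** *If a shortcut-free SPG has $n$ intermediaries, and every route contains at least $k\ge1$ of them, then its component factor is at least $2^{1+k^2/n}$.*

## 3 Price Computation along a Path

Fix a firm $v$ and the flows of all other firms that are not its descendants. Let $zg(z)$ be the least outlay at which $v$ can sell $z>0$ units while its descendants conserve flow and are stable. Put $g(z)=\infty$ if this is impossible. In our constructions, every finite minimum is attained.

Suppose $v$ sells $x>0$ and its descendants conserve flow and are stable. Then $v$ is stable exactly when its outlay is $xg(x)$ and $d_v\ge Tg(x)$, where

$$Tg(x)=\sup_{0\le z<x}\frac{xg(x)-zg(z)}{x-z}.\tag{1}$$

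Here $zg(z)=0$ at $z=0$, and points with $g(z)=\infty$ are omitted. We call $Tg$ the *discount function* of $v$. If a firm with discount function $f$ is supplied through an unbranched path of $k$ firms, the first of these has discount function $T^kf$.

Clearly $Tg\ge g$ and $T(g+\alpha)=Tg+\alpha$. If $g(z)=\alpha+\beta z$ on $(0,\kappa]$ with $\beta>0$, then $Tg(z)=\alpha+2\beta z$ there. This is the usual doubling.

To describe when doubling stops, put

$$\varphi_k(w)=2^k\bigl(1-w^{2^{-k}}\bigr),\qquad 0\le w\le1.$$

We have $\varphi_k(0)=2^k$. For $w>0$, however, $\varphi_k(w)$ increases with $k$ to the finite limit $\ln(1/w)$.

**Definition 3.1 (Plateau).** Let $g(z)=\alpha+\beta z$ on $(0,\kappa]$, with $\beta>0$. Then $g$ has a *plateau* at $x>\kappa$ if $\alpha<g(x)\le g(\kappa)$ and $g\ge g(x)$ on $(\kappa,x)$.

**Lemma 3.1.** *If $g$ has a plateau at $x$, then for every $k\ge0$,*

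$$T^kg(x)=\alpha+\beta x\varphi_k(w),\qquad w=1-\frac{g(x)-\alpha}{\beta x}.$$

A *distributor* divides $z=p+y$ between two outlets, at an outlay

$$\alpha_1p+\alpha_2y+b_0z^2+b_1p^2+b_2y^2,\qquad b_0\ge0,\quad b_1,b_2>0.$$

The *offsets* $\alpha_1,\alpha_2$ depend on the flows of other firms. If $\alpha_1\le\alpha_2$, minimization gives

$$\kappa=\frac{\alpha_2-\alpha_1}{2b_1},\qquad y=\frac{b_1(z-\kappa)^+}{b_1+b_2}.$$

The least outlay is convex and differentiable in $z$, so the discount function is its derivative:

$$f(z)=\alpha_1+\beta z-\beta\theta(z-\kappa)^+,\qquad \beta=2(b_0+b_1),\quad \theta=\frac{b_1^2}{(b_0+b_1)(b_1+b_2)}.\tag{2}$$

Write

$$w(z)=\frac{\theta(z-\kappa)^+}{z}=\frac{b_1y}{(b_0+b_1)z},\qquad \bar w=\bigl(1-\sqrt{1-\theta}\bigr)^2.\tag{3}$$

**Lemma 3.2.** *Let $f$ be given by (2).*

1. *If $w(z)\le\bar w$, then $T^kf(z)=\alpha_1+\beta z\varphi_k(w(z))$ for all $k\ge0$.*
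2. *If $w(z)>\bar w$, then $T^kf(z)\ge\alpha_1+8(1-\theta)\beta z$ for all $k\ge3$.*
3. *If $\theta=1/4$, then $(T^kf(z)-\alpha_1)/(\beta z)\to\infty$ as $k\to\infty$, uniformly over all $z,\kappa$ with $w(z)>\bar w$.*

So marginalization stays bounded when the second outlet is used, but only lightly.

**Example 1.** Let $f(z)=4z-(z-13/14)^+$. At $z=1$ we have $w=1/56<\bar w$. The discounts along the path are approximately $3.93,\ 6.93,\ 10.15,\ 12.65,\ 14.24,\dots$, with limit $4\ln56\approx16.10$. Without the kink they would be $4,8,16,32,64,\dots$.

## 4 Structural Analysis

### 4.1 One Shared Retailer

In the network $W_{m,k}$, the source supplies $m$ disjoint paths. Path $i$ has $k$ firms followed by a distributor $u_i$. This distributor sells to its own retailer $r_i$ and to a shared retailer $r_0$. All retailers sell to $t$.

**Theorem 4.1.** *If $m\ge53$ and $k\ge3$, then $W_{m,k}$ has a unique equilibrium, all arcs are active, and*

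$$\lambda(W_{m,k})=2+\frac{8\varphi_k(1/(m+3))-2}{m}<2+\frac{8\ln(m+3)-2}{m}.$$

*If $m\le52$, then $\lambda(W_{m,k})\to\infty$ as $k\to\infty$.*

In particular, $\lambda(W_{53,k})<2.57$. This network has no shortcuts, and the arc $u_1r_0$ joins a firm with several buyers to a firm with several sellers. It is therefore not an SPG (JLN, Appendix A.1). By Proposition 2.1, each of its series parallel subnetworks has component factor $2^{\Omega(k)}$.

The advantage of an upstream location also disappears. If each path carries $x$, the $j$th firm above a distributor earns

$$4x^2(\varphi_j-\varphi_{j-1})\bigl(\tfrac1{m+3}\bigr)\le2^{1-j}x^2\ln^2(m+3).$$

In an SPG, JLN show that utilities at least double at each step up such a path.

**Proposition 4.1.** *Start from $W_{53,k}$.*

1. *Deleting $r_0$ gives $\lambda=2+(2^{k+3}-2)/53$.*
2. *Joining every distributor to every retailer gives $\lambda\ge2^{k+2}/53$.*
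3. *Adding only the arc $u_1t$ gives $\lambda\to\infty$ as $k\to\infty$.*

### 4.2 Cut Vertices and Two Paths

**Theorem 4.2.**

1. *Every network with $c$ cut vertices has $\lambda\ge2^{c+1}$.*
2. *For every $\varepsilon>0$ there is a constant $C$ with the following property. For all $c\ge0$ and $k\ge1$, some network with $c$ cut vertices, at most $2k+c+C$ intermediaries, and at least $k$ intermediaries on every route has an equilibrium and satisfies $\lambda\le(1+\varepsilon)2^{c+1}$.*

For $c=0$ the network has two identical sides, with parameters $M,N,\ell$ that depend only on $\varepsilon$. On each side:

- The source supplies a path of $k$ firms. Its last firm is the *splitter*.
- The splitter supplies $N$ disjoint *streams*, each a path of $\ell$ firms followed by a distributor.
- Every distributor sells to all $M$ retailers in the side's *pool*, and to the side's *broker*.
- The broker sells to all $M$ retailers in the other side's pool.

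All retailers sell to $t$.

The splitter's choices can be described roughly as follows. If the other side carries one unit, a stream is cheap only when it carries slightly more than $1/(n+1)$, where $n$ is the number of streams in use. The splitter then sells about $n/(n+1)$. It obtains its best average price by using all $N$ streams, so its average outlay has a plateau. Lemma 3.1 then controls the entire path above it.

## 5 Networks with Multiple Markets

Now allow several identical markets, each with discount equal to its own inflow. Definition 2.1 is unchanged.

The network $U_{n,k}$ has markets $t_0,\dots,t_{11}$. The source supplies $11n$ disjoint paths, each with $k$ firms followed by a distributor. For each $j=1,\dots,11$, exactly $n$ distributors sell to $t_j$ and $t_0$. No firm has two sellers, so no quoted price can be undercut. An integrated firm would sell $1/2$ in each market and earn $3$.

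**Theorem 5.1.** *For $n\ge29$ and every $k\ge0$, the network $U_{n,k}$ has an equilibrium. In every equilibrium, $\Pi_s\ge3(1-7/n)$ and $\sum_j(X_{t_j}-1/2)^2\le21/n$, where $X_{t_j}$ is the inflow of $t_j$.*

## 6 Conclusion

In the price-function model, each cut vertex costs at least half of the trade, while length can be made almost free. The trade-off between length and competition that holds for SPGs does not extend to general networks.

We have not settled whether every network has an equilibrium. The single-market problem with frozen rival prices also remains open. Finally, our constructions use the sellers' ability to limit quantities, and we do not know what is possible with price offers alone.

# Appendix

## A Proofs in Sections 2 and 3

### A.1 Proof of Proposition 2.1

We use induction, reading $k^2/n$ as $0$ for a single arc. For a series composition, let $k_i$ be the least number of intermediaries on a route of part $i$. Cauchy–Schwarz gives

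$$\log_2(\lambda/2)\ge\frac{k_1^2}{n_1}+\frac{k_2^2}{n_2}+1\ge\frac{(k_1+k_2+1)^2}{n_1+n_2+1}.$$

For a parallel composition, put $F(n)=1/(2^{k^2/n}-1)$. Since $F(n)/n$ is increasing,

$$1/(\lambda/2-1)\le F(n_1)+F(n_2)\le F(n_1+n_2).\qquad\blacksquare$$

### A.2 Regularity of the Operator

**Lemma A.1.** *Let $g$ be bounded below.*

1. *If $g(z)=a'+az$ for all large $z$, with $a>0$, then $Tg(z)=a'+2az$ for all large $z$.*
2. *If $g$ is lower semicontinuous (lsc), so is $Tg$.*
3. *If $g$ is lsc and $\liminf_{z\uparrow x}g(z)\le g(x)$ for all $x$, then the same holds for $Tg$.*

**Proof.** (1) Suppose $g$ is affine from $R$ on. In (1), chords starting at $z\ge R$ have supremum slope $a'+2ax$. The other chords have slope at most $ax+O(1)$.

(2) Each chord slope in (1) is lsc in $x$ on $x>z$.

(3) Take $d>Tg(x)$ and put $\pi(z)=dz-zg(z)$. This function is upper semicontinuous, and on $[0,x]$ it satisfies

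$$\pi(z)\le\pi(x)-(d-Tg(x))(x-z).$$

Choose $x_n\uparrow x$ with $\pi(x_n)\to\pi(x)$, and let $z_n$ maximize $\pi$ on $[0,x_n]$. The inequality forces $z_n\to x$, and maximality gives $Tg(z_n)\le d$. ∎

It follows that for a distributor, **$T^kf(z)$ is jointly lsc in $z>0$ and the offsets**. Indeed, $T^kf(z)-\alpha_1$ is positively homogeneous in $z$ and $\Delta=\alpha_2-\alpha_1$. For $\Delta\ne0$, apply part 2. When $|\Delta|/z$ is small, part 1 shows that it is a linear function of $(z,\Delta)$.

### A.3 Proof of Lemma 3.1

Take $\alpha=0$. We first prove a step that is also used in Lemma 3.2.

**Claim.** *Let $g(z)=\beta z$ on $(0,\kappa]$. Let $x>\kappa$, $w=1-g(x)/(\beta x)\in(0,1)$ and $z_0=x(1-\sqrt w)$. Suppose $z_0\le\kappa$ and*

$$zg(z)\ge2\beta z_0z-\beta z_0^2\quad\text{on }(\kappa,x].\tag{4}$$

*Then $Tg$ has a plateau at $x$, with $(\beta,w)$ replaced by $(2\beta,\sqrt w)$.*

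The right side of (4) is the tangent to $\beta z^2$ at $z_0$. So (4) holds on all of $[0,x]$, with equality at $z_0$ and at $x$. Hence $Tg(x)=2\beta z_0\le Tg(\kappa)$. For $\kappa<z<x$, the chord from $z_0$ gives $Tg(z)\ge2\beta z_0$. Finally, $1-Tg(x)/(2\beta x)=\sqrt w$. This proves the claim.

Suppose $g$ has a plateau at $x$. Then $z_0\le x(1-w)=g(x)/\beta\le\kappa$. The right side of (4), divided by $z$, increases to $g(x)$ as $z$ increases to $x$. Since $g\ge g(x)$ on $(\kappa,x]$, (4) holds. Iterating the claim proves the lemma. ∎

### A.4 Proof of Lemma 3.2

Take $\alpha_1=0$ and put $\sigma=1-\theta$. If $\kappa=0$, then $w=\theta>\bar w$ and $T^kf(z)=2^k\sigma\beta z$, so all parts hold. Assume $\kappa>0$.

(1) The case $z\le\kappa$ is ordinary doubling. Let $x>\kappa$ and $w=w(x)\le\bar w$. Then $\sqrt w\le1-\sqrt\sigma\le\theta$, so

$$z_0=x(1-\sqrt w)\le x(1-w/\theta)=\kappa.$$

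On $[\kappa,x]$ the function $zf(z)$ is convex, and its derivative at $x$ satisfies

$$\beta x(1+\sigma-w)\le2\beta x(1-\sqrt w)=2\beta z_0,\tag{5}$$

because $\sigma\le(1-\sqrt w)^2$. This gives (4). Now apply the claim and Lemma 3.1.

(2) Let $w(\bar x)=\bar w$, and put $f_j(z)=\beta(\theta\kappa+2^j\sigma z)$, so that $(zf_j)'=f_{j+1}$.

Suppose that $T^jf=f_j$ on $[\bar x,\infty)$ and $T^{j+1}f(\bar x)\le f_{j+1}(\bar x)$. Splitting chords at $\bar x$ shows that $T^{j+1}f=f_{j+1}$ on $(\bar x,\infty)$.

At $\bar x$, (5) is an equality. The case $j=0$ therefore gives $Tf=f_1$ on $[\bar x,\infty)$. By part 1,

$$T^2f(\bar x)-Tf(\bar x)=2\beta\bar x(1-\bar w^{1/4})^2\le2\beta\bar x\sigma=f_2(\bar x)-f_1(\bar x).$$

So $T^2f=f_2$ on $(\bar x,\infty)$. Taking short chords, we get $T^kf\ge T^3f\ge f_3\ge8\sigma\beta z$ there, for all $k\ge3$.

(3) Here $1/\bar w=28+16\sqrt3\in(55,56)$. Thus $T^jf(\bar x)\le5\beta\bar x$ for all $j$. For $z>\bar x$, the chord from $\bar x$ gives

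$$T^{j+1}f(z)-5\beta\bar x\ge\frac z{z-\bar x}\bigl(T^jf(z)-5\beta\bar x\bigr).$$

Since $T^3f(z)\ge6\beta z$, we obtain $T^kf(z)\ge\beta z(1-\bar x/z)^{3-k}$. This proves uniform divergence on every bounded range of $z/\kappa$.

For each fixed $j$, Lemma A.1(1) gives $R_j$ such that $T^kf(z)\ge2^j\sigma\beta z$ whenever $k\ge j$ and $z/\kappa\ge R_j$. The two bounds together prove the statement. ∎

## B Proofs in Section 4

By (1), a retailer $r$ with positive flow has least discount $X+X_r$. Its discount has this value whenever one of its active sellers is stable.

**Lemma B.1.** *Let a set of retailers have the same sellers and discounts $X+X_r$. Suppose each seller either splits its flow to them evenly, or cannot lower its outlay by redistributing that flow. Then all sellers split evenly.*

**Proof.** A seller of the second kind that sends $z_r>0$ to $r$ has $z_r+X_r\le z_{r'}+X_{r'}$ for every $r'$. If $X_r>X_{r'}$, every seller therefore has $z_r\le z_{r'}$. Summing over sellers gives a contradiction. So the loads are equal, and the same inequality makes each split even. ∎

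### B.1 Proof of Theorem 4.1

Consider a plan with $X>0$. Let $u_i$ receive $x_i$ and send $y_i$ to $r_0$, and let $Y=\sum_iy_i$. Then $u_i$ is a distributor with

$$b_0=b_1=b_2=1,\qquad\alpha_1=X-x_i,\qquad\alpha_2=X-x_i+Y-y_i.$$

So $\beta=4$ and $\theta=1/4$. Its split is optimal exactly when $y_i=(2x_i-Y)^+/3$. In particular $Y>0$. With $q_i=y_i/Y$, equation (3) gives $w_i=q_i/(1+3q_i)$.

The first firm on an active path has discount at least $X-x_i+4x_i\varphi_k(w_i)$. For $w_i\le\bar w$ this is Lemma 3.2(1). Otherwise it follows from Lemma 3.2(2), since $\varphi_k(w_i)<\ln56<6$. Put

$$\Gamma(q)=4\varphi_k\Bigl(\frac q{1+3q}\Bigr)-1>0.$$

By Cauchy–Schwarz,

$$L_s\ge X^2+\sum_ix_i^2\Gamma(q_i)\ge X^2+\frac{X^2}{\sum_i1/\Gamma(q_i)}.\tag{6}$$

We claim that $1/\Gamma$ is strictly concave on $[0,1]$. Let $\eta=2^{-k}\le1/8$ and $w=q/(1+3q)$. Then

$$\Gamma'=-\frac{4w^\eta}{q(1+3q)},\qquad\Gamma''=\frac{4w^\eta(1+6q-\eta)}{q^2(1+3q)^2}.$$

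So it suffices to prove $(\Gamma/w^\eta)(1+6q-\eta)>8$ for $q>0$. We have

$$\Gamma/w^\eta=(4-\eta)\frac{w^{-\eta}-1}{\eta}-1\ge\frac{31}8\ln\frac1w-1.$$

On the ranges $q\le1/13$, $1/13\le q\le1/5$ and $1/5\le q\le1$, the value of $w$ is at most $1/16$, $1/8$ and $1/4$. The product is then at least $9.7\cdot0.875$, $7\cdot1.3$ and $4.3\cdot2$, respectively. Each exceeds $8$, which proves the claim.

Since $\sum_iq_i=1$, Jensen's inequality and (6) give $L_s/X^2\ge1+\Gamma(1/m)/m$. Equality requires $q_i=1/m$ for every $i$, and hence equal $x_i$.

At this symmetric flow, $w_i=1/(m+3)$. This is at most $\bar w$ when $m\ge53$. By Lemma 3.2(1), giving each firm its least discount yields a plan that attains the bound. All its arcs are active, and optimality determines its scale and all its discounts. This proves the first statement.

If $m\le52$, a path with the largest flow has $x_i\ge X/m$ and $q_i\ge1/m$. Thus $w_i\ge1/55>\bar w$. By Lemma 3.2(3), its contribution to $L_s/X^2$ diverges uniformly over plans. The other contributions are nonnegative. ∎

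### B.2 Proof of Proposition 4.1

(1) The distributor's discount function is affine with slope $4$. The least outlay of the source is $X^2+(2^{k+2}-1)\sum_ix_i^2$, and equal flows minimize it.

(2) By Lemma B.1, all distributors split evenly. Each therefore faces equal loads from its rivals, and has an affine discount function with slope at least $2$. So $L_s\ge2^{k+1}\sum_ix_i^2\ge2^{k+1}X^2/53$.

(3) The firm $u_1$ minimizes its outlay by selling only to $t$. Its path contributes at least $2^{k+1}x_1^2$. The argument for $m=52$ shows that the other paths contribute at least $C_k(X-x_1)^2$, where $C_k\to\infty$. ∎

### B.3 Proof of Theorem 4.2(1)

List the cut vertices upward from the market as $v_1,\dots,v_c$, and set $v_0=t$ and $v_{c+1}=s$. Take a plan with $X>0$. The utilities of the firms strictly between $v_{j+1}$ and $v_j$ sum to $L_{v_{j+1}}-d_{v_j}X$. Hence $L_{v_{j+1}}\ge d_{v_j}X$.

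A cut vertex $v$ can credibly scale all downstream flows and discounts by any $a\in(0,1)$. So $ad_vX-a^2L_v\le d_vX-L_v$. Letting $a\to1$ gives $d_vX\ge2L_v$. Induction from $d_t=X$ yields $L_s\ge2^cX^2$. ∎

### B.4 Proof of Theorem 4.2(2)

We first take $c=0$. Let $M\ge20$ and $\ell\ge3$, and put

$$\delta=1/M,\qquad\gamma=1+2\delta,\qquad\nu=\delta/(1+3\delta).$$

**The lower tiers.** Fix one side. Let its streams carry $z=(z_1,\dots,z_N)$, with total $Z$. Let distributor $i$ send $y_i$ to the broker and $p_i=z_i-y_i$ to the pool, and let $E=\sum_iy_i$. Write $Z',E'$ for the totals of the other side, and put

$$D=Z'-2E',\qquad\alpha_0=Z'+\delta E'.$$

By Lemma B.1, flows into each pool are even in every plan and after every credible deviation of a firm above the distributors. Against even flows, an even split is also optimal. The least discounts of the side's retailers and broker are therefore

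$$X+\delta(Z-E+E')\qquad\text{and}\qquad X+\delta(Z'-E')+\gamma E.$$

The second exceeds the first by $\delta h$, where

$$h=D-Z+E/\nu.\tag{7}$$

Each distributor has $(b_0,b_1,b_2)=(1,\delta,\gamma)$. Thus $\beta=2(1+\delta)$, $\theta=\delta\nu/(1+\delta)\le1/400$ and $\bar w\le\theta^2$. Its split is optimal exactly when $y_i$ equals $\nu(z_i-h)$, truncated to $[0,z_i]$.

After this substitution, the right side of (7) is nonincreasing in $h$. So $h$ is unique and continuous in $(z,D)$. The offsets of distributor $i$ satisfy

$$\alpha_1=\alpha_0+(1+\delta)(Z-z_i)-\delta(E-y_i),\qquad\alpha_2-\alpha_1=\delta h+\delta p_i-\gamma y_i.\tag{8}$$

The difference equals $2\delta h$ if both outlets are used.

The splitter's least outlay for the allocation $z$ thus has the form $\alpha_0Z+\Omega(z;D)$. The function $\Omega$ is homogeneous of degree two in $(z,D)$, and it is lsc by Section A.2. In particular, it attains its minimum for each total $Z$.

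**The splitter's problem.** Let $D=1$. Then (7) becomes

$$h+\sum_i\min(z_i,h)=1,\tag{9}$$

so $h\ge1/(N+1)$. Put $\tau=\sum_i(z_i-h)^+=Z-1+h$. For an active stream, $w_i=\theta(z_i-h)^+/z_i$. By (8) and Lemma 3.2,

$$J(z):=\frac{\Omega(z;1)}{(1+\delta)Z}=Z-\theta\tau+\frac1Z\sum_iQ_i,$$

where

$$Q_i=z_i^2\bigl(2\varphi_\ell(w_i)-1+w_i\bigr)\quad\text{if }w_i\le\bar w,\qquad Q_i\ge3z_i^2\quad\text{always}.\tag{10}$$

The last bound uses $\varphi_\ell(w_i)\ge\varphi_2(1/16)=2$ when $w_i\le\bar w$, and Lemma 3.2(2) otherwise.

Set

$$\xi=\frac{2\delta}{(1+\delta)(N+1)}\le\frac{0.1}{N+1},\qquad x=1+\xi,$$

and let $z^*$ be the equal split of $x$.

**Lemma B.2.** *Fix $M\ge20$. For all large $N$, and then all large $\ell$, the allocation $z^*$ minimizes $J$ among all allocations with $1/2\le Z\le x$. Moreover $J(z^*)\le K_N<2$, where $K_N$ does not depend on $\ell$ and tends to $1$ as $N\to\infty$.*

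**Proof.** For $1\le n\le N$, put $\tau_n=\xi+1/(n+1)$, $\omega_n=\theta\tau_n/x$ and

$$K_n=x-\theta\tau_n+\frac xn\Bigl(2\ln\frac1{\omega_n}-1+\omega_n\Bigr).$$

The derivative in $n$ is at most $n^{-2}\bigl(\theta-x(2\ln(1/\omega_n)-3)\bigr)<0$. So $K_n$ strictly decreases in $n$. Also $K_N\to1$ as $N\to\infty$.

Choose $n_0$ so that

$$\frac5n\ln\frac{3n}\theta\le\frac{\bar w}\theta\qquad\text{for all }n\ge n_0.\tag{11}$$

Take $N\ge n_0$ with $K_N<1+1/n_0$. Take $\ell$ large enough that $\eta=2^{-\ell}$ satisfies $(\theta/(3N))^\eta\ge0.9$.

Given an allocation, call stream $i$ *high* if $z_i>h$. Let $n$ be the number of high streams, and let $\rho$ be the total flow of the others. By (9), $h=(1-\rho)/(n+1)$.

*Few high streams.* Suppose $\rho\le0.1$ and $n<n_0$. Then (10) gives

$$J\ge1-h+3h(Z-\rho)/Z\ge1+1.4h>K_N.\tag{12}$$

*Many high streams.* Suppose $\rho\le0.1$ and $n\ge n_0$. We compare with the allocation that gives each high stream

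$$z^\circ=\frac{x-\rho}n=h+\frac{\tau^\circ}n,\qquad\text{where }\tau^\circ=\xi+h\in[h,1.1h].$$

For $u>h$, let $w(u)=\theta(u-h)/u$ and $Q(u)=u^2(2\varphi_\ell(w(u))-1+w(u))$. Then $z^\circ\le1.1/n$ and $w(z^\circ)\ge\theta/(3n)$.

Let $w(\bar z)=\bar w$, so that $h(1+\bar w/\theta)\le\bar z\le1.25h$. By (11), $z^\circ<\bar z$ and

$$Q(z^\circ)\le\frac{2.75h}n\ln\frac{3n}\theta\le\bar z-z^\circ.\tag{13}$$

Differentiation gives

$$-Q'(u)=\frac{2w^\eta hu}{u-h}-2u\bigl(2\varphi_\ell(w)-1+w\bigr)-\theta h,$$

$$Q''(u)=4\varphi_\ell(w)-2+2\theta+\frac{2w^\eta h\bigl((3-\eta)h-2u\bigr)}{(u-h)^2}.$$

So $Q$ is convex on $(h,\bar z]$. At $z^\circ$ we have $hz^\circ/(z^\circ-h)=(x-\rho)h/\tau^\circ\ge0.9/1.1$. Together with (11), this gives

$$\Lambda:=-Q'(z^\circ)\ge2\cdot0.9\cdot\frac{0.9}{1.1}-2\theta>x.$$

Every high stream satisfies $Q_i\ge Q(z^\circ)-\Lambda(z_i-z^\circ)$. For $z_i\le\bar z$ this is convexity. For $z_i>\bar z$, the right side is negative by (13). Summing over high streams gives

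$$\sum_iQ_i\ge nQ(z^\circ)+\Lambda(x-Z).$$

Since $\tau\le\tau^\circ$ and $Z\le x<\Lambda$,

$$J\ge K(n,\rho):=x-\theta\tau^\circ+nQ(z^\circ)/x.\tag{14}$$

Equality holds at $z^*$, so $J(z^*)=K(N,0)\le K_N$.

*Conclusion.* Suppose $J(z)<J(z^*)$. The streams that are not high contribute at least $(2^{\ell+1}-1)\rho^2/N$ to $\sum_iQ_i$. Since $J(z)<2$, we get $\rho\to0$ as $\ell\to\infty$, uniformly over such allocations.

For large $\ell$, (12) excludes $n<n_0$. Inequality (14) excludes $n=N$, where $\rho=0$. For each of the finitely many remaining $n$, we have $K(n,\rho)\to K_n>K_N$. So (14) excludes these too when $\ell$ is large. ∎

**An efficient plan.** Let both sides use $z^*$. With $D=1$, each has $h=1/(N+1)$ and $E=\nu(\xi+h)$. The definition of $\xi$ gives $x-2E=1$. So the value $D=1$ is consistent on both sides.

Let $g(Z)$ be the splitter's least average outlay. For $Z\le1/2$, equation (9) gives $h=1-Z$, and no stream is high. Hence

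$$g(Z)=\alpha_0+(1+\delta)bZ\quad\text{on }(0,1/2],\qquad b=1+\frac{2^{\ell+1}-1}N.$$

Take $\ell$ so large that $b\ge4$. By Lemma B.2, $z^*$ is optimal for the total $x$, and $g$ has a plateau at $x$. Lemma 3.1 and the inequality $-\ln(1-u)\le u/(1-u)$ give, for every $k$,

$$T^kg(x)\le\alpha_0+\frac{(1+\delta)K_N}{1-2/b}.$$

Giving every firm its least discount produces a plan with $X=2x$ and $L_s=2xT^kg(x)$. Since $\alpha_0\le(1+\delta)x$,

$$\lambda\le(1+\delta)\Bigl(1+\frac{K_N}{1-2/b}\Bigr).$$

Choose $M$, then $N$, then $\ell$ large. The right side is then at most $2(1+\varepsilon)$, and none of these choices depends on $k$.

**Existence of an equilibrium.** Take plans with $X=1$ whose source outlays approach the infimum, and pass to a subsequence on which the flows converge. The optimality conditions for the splits of distributors and brokers hold in the limit.

Consider a side whose flow $Z_j$ and parameter $D_j$ tend to $Z>0$ and $D$. We show that its limit allocation is optimal for the splitter, and that the least discount of its first firm is at most the lower limit of that firm's discounts. Write $S(Z;D)$ for the minimum of $\Omega$ at total $Z$.

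*Case $D\ne0$.* By homogeneity we may rescale this side so that $D_j=D$. The function $S(\cdot\,;D)$ is lsc, so Lemma A.1(2) gives the statement on discounts.

We also have $\liminf_{V\uparrow Z}S(V;D)\le S(Z;D)$. To see this, start from an optimal allocation.

- If some distributor uses both outlets, reduce only its stream. This leaves $h$ and all offset differences in (8) unchanged, so Lemma A.1(3) applies.
- If none does, scale all streams down. Each distributor still uses one outlet, so it stays on the first affine piece of its discount function, and $\Omega$ varies continuously.

The splitter's discounts along the sequence are bounded, because they are at most those of the first firm. Its stability therefore gives a constant $B$ such that, for each $V<Z$ and all large $j$,

$$S(Z_j;D)\le S(V;D)+B(Z_j-V).$$

Let $j\to\infty$, and then let $V\uparrow Z$ along a suitable sequence. Since $\Omega$ is lsc, the limit allocation has $\Omega\le S(Z;D)$, so it is optimal.

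*Case $D=0$.* Here $h=0$ and

$$\Omega(z;0)=(1+\delta)(1-\theta)\Bigl(Z^2+(2^{\ell+1}-1)\sum_iz_i^2\Bigr).$$

The equal split is the unique minimizer. Near that split and for small $|D_j|$, all distributors use both outlets and $h=D_j/(N+1)$. By (8) and Lemma A.1(1), there $\Omega(z;D_j)=\Omega(z;0)+a'D_j\sum_iz_i$ for a constant $a'$.

By lower semicontinuity, minimizers lie in this neighborhood once $|D_j|/Z_j$ is small. They are therefore equal splits, and $S(Z_j;D_j)/Z_j$ is linear in $(Z_j,D_j)$. Homogeneity and Lemma A.1(1) now show that the least discount of the first firm converges to its value at the limit.

A side whose flow tends to zero contributes a nonnegative amount to $L_s$ along the sequence, and zero in the limit. Assigning least discounts to the limit flow therefore gives a plan that attains the infimum. So an equilibrium exists.

**Adding cut vertices.** Place a path of $c$ arcs above the source. The old source has least outlay $\lambda z^2/2$ at quantity $z$. Each new arc therefore doubles $\lambda$ and creates one cut vertex, and the infimum remains attained. ∎

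## C Proof of Theorem 5.1

Each distributor has $(b_0,b_1,b_2)=(0,1,1)$. So $\beta=2$, $\theta=1/2$ and $1/\bar w=6+4\sqrt2$. Let each distributor send

$$p=\frac1{2(n+1)}\ \text{ to its market }t_j,\qquad y=\frac1{2(11n+1)}\ \text{ to }t_0.$$

Both marginal outlays equal $1/2$, so this split is optimal. The offsets are $\alpha_1=1/2-2p$ and $\alpha_2=1/2-2y>\alpha_1$. For $n\ge29$,

$$\frac1{12}<w=\frac y{p+y}=\frac{n+1}{12n+2}\le\bar w.$$

By Lemma 3.2(1), the first firm of each path has least discount at most

$$1/2+2(p+y)\ln12\le1/2+3/n.$$

The total flow is at least $6(1-1/n)$. This plan therefore gives

$$\Pi_s\ge3(1-1/n)(1-6/n)\ge3(1-7/n).$$

In every plan, intermediaries have nonnegative utilities, so

$$\Pi_s\le\sum_jX_{t_j}(1-X_{t_j})=3-\sum_j(X_{t_j}-1/2)^2.$$

This proves the bound on market quantities. It also confines plans with $\Pi_s\ge0$ to a bounded set of flows. The flows at which all distributors split optimally form a closed set. With least discounts, $\Pi_s$ is upper semicontinuous on that set by Section A.2. Its maximum is attained, so an equilibrium exists. ∎
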